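# The Sample Complexity of Efficient Cancer Pathway Identification: Exponents 2, 3, and 5

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cancer pathway can be recognized by mutual exclusivity: in most patients, exactly one of its genes is mutated. Vandin, Raphael, and Upfal introduced a model in which this happens with probability $f>1/2$, and in which the mutations of the pathway in the remaining patients are unrestricted. They bounded the number of samples that exhaustive search needs to find the $k$ genes of the pathway among $n$ genes. Their polynomial time algorithm covers only the special case of independent noise.

We give a polynomial time algorithm for the general model, and we show that the cost of efficiency changes abruptly with $f$. For pathway genes of comparable frequencies, the algorithm uses $O(k^t\log n)$ samples, where $t=2$ if $f=1$, $t=3$ if $2/3<f<1$, and $t=5$ if $1/2<f\le 2/3$. It finds any number of independent pathways at once, and it allows arbitrary dependence among the other genes. For every $f\ne2/3$ we prove that the exponent $t$ is optimal for statistical query algorithms and for low-degree polynomial tests, on instances that exhaustive search solves with $O(k\log n)$ samples. The thresholds come from sharp bounds on the probability that exactly one of several 3-wise or 5-wise independent events occurs.

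**Key words:** cancer pathways, exclusivity, limited independence, statistical queries.

## 1. INTRODUCTION

Tumors of the same type often disable the same pathway through different genes. Since one such mutation is usually enough, the genes of a pathway tend to be mutated in disjoint groups of patients. Several methods use this pattern to search for pathways *de novo* (Vandin et al., 2012a; Leiserson et al., 2013, 2015). To plan a sequencing study, one needs to know how many patients such a search requires when it has to finish in reasonable time.

Vandin et al. (2016) proposed a model for this question, following an analysis of greedy search in more specific models (Vandin et al., 2012b). They bounded the sample size at which the most exclusive set of $k$ genes is the pathway, and they computed that set by integer programming. They also gave a polynomial time algorithm based on covariances. Its analysis uses $O(k\log n/f^*)$ samples, where $f^*\le 1/k$ is the smallest contribution of a gene to $f$, and it assumes that exclusivity is violated only by independent random mutations.

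Their general model makes no such assumption. This matters, because a single event, such as a large deletion, can alter several genes of a pathway together. For the general model we know of no earlier polynomial time algorithm or computational lower bound. It is not evident that an efficient algorithm exists: learning an arbitrary distribution on $k$ hidden coordinates is as hard as learning sparse parities with noise (Beretta, 2025).

A gap between $k$ and $k^2$ samples is familiar from sparse principal component analysis (Berthet and Rigollet, 2013; Ding et al., 2024). It also occurs in the negatively spiked version of that problem (Kelner et al., 2024), which is the Gaussian analogue of exclusivity. We show that the gap for pathways is larger as soon as $f<1$.

### 1.1. Contributions

Define

$$t=t(f)=\begin{cases}2 & f=1,\\ 3 & 2/3<f<1,\\ 5 & 1/2<f\le 2/3.\end{cases}$$

Our main result is an algorithm that, for fixed $f$, identifies every gene of the pathway from $m=O(k^{t-1}\log n/f^*)$ samples in time $O(mn^t)$ (Theorem 2). For $f=1$ this is the rate of Vandin et al. (2016). For $f<1$ it removes their assumption of independent noise. The genes outside the pathway may have any joint distribution, so the result also covers several independent pathways, a case of an extension that they proposed.

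We then prove that $t$ is the correct exponent for $f\neq 2/3$ and $f^*=\Theta(1/k)$. We construct instances of their model that can be solved with $O(k\log n)$ samples, but that require sample size $\Omega(k^t)$ for efficient statistical query algorithms and $\Omega(k^t\log n)$ for tests of logarithmic degree (Theorems 4–6). For deciding whether a pathway is present, we obtain the whole trade-off: $O(k^t\log n/s^{t-1})$ samples suffice in time $n^{O(s)}$, and tests of degree $s\ln n$ need this many (Theorems 3 and 6). The lower bounds are unconditional in these two standard models of computation. We do not prove them for all polynomial time algorithms.

The upper bounds rest on an inequality of independent interest. If some events are 5-wise independent, the probability that exactly one occurs is at most the larger of $1/2$ and the probability of the likeliest event. Under 3-wise or 4-wise independence, the best constant is $2/3$ instead of $1/2$. Vandin et al. (2016, Theorem 1) proved the bound $1/2$ under full independence. Pinelis (2021) found the *minimum* of this probability for pairwise independent, equally likely events, and asked about maxima and higher orders of independence.

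## 2. METHODS AND ALGORITHMS

### 2.1. Model

Let $\mathcal G$ be a set of $n$ genes. Samples are independent draws $x\in\{0,1\}^{\mathcal G}$ from a distribution $\mathcal D$, where $x_g=1$ means that $g$ is mutated. For $C\subseteq\mathcal G$, let $h_C(x)$ be the indicator that exactly one gene of $C$ is mutated, and let $F(C)=\Pr[h_C=1]$.

**Definition 1.** *Let $1/2<f\le1$ and $f^*>0$. A set $\mathcal P\subseteq \mathcal G$ is an $(f,f^*)$-pathway if:*

1. *$(x_g)_{g\in\mathcal P}$ is independent of $(x_g)_{g\notin\mathcal P}$;*
2. *$F(\mathcal P)\ge f$, and each $g\in\mathcal P$ is the only mutated gene of $\mathcal P$ with probability $f_g\ge f^*$;*
3. *$F(A)\le F(\mathcal P)$ for all $A\subset\mathcal P$.*

The model of Vandin et al. (2016, section 2.1) consists of conditions 1 and 2, together with mutual independence of the genes outside $\mathcal P$, the *passengers*. The proof of their Theorem 2 also uses

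$$F(A)\le F(\mathcal P)-\min_{g\in\mathcal P} f_g\qquad\text{for all }A\subsetneq\mathcal P. \tag{1}$$

Condition 3 is weaker than (1). Some condition of this kind is necessary, since otherwise a rarely mutated passenger could be counted as a pathway gene. The restriction $f>1/2$ is also necessary: if all genes are independent fair coins, every pair satisfies the three conditions with $f=1/2$.

Our upper bounds use only Definition 1. Our lower bounds hold even with independent passengers and with (1).

In sections 2.2 and 2.3, all constants hidden by $O(\cdot)$ are absolute.

### 2.2. Exclusivity under limited independence

Let $y_1,\dots,y_r$, with $r\ge 2$, be 0-1 random variables with means $p_1\ge\dots\ge p_r$. Put

$$Y=\sum_i y_i,\qquad \lambda=\sum_i p_i,\qquad \ell=\lambda-p_1 .$$

For a set $T$ of indices write $y^T=\prod_{i\in T}y_i$, and similarly for other vectors. We measure the departure from $t$-wise independence by

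$$\Delta=\sum_{2\le|T|\le t}\left|\mathbf E[y^T]-p^T\right|.$$

Let $\theta_3=2/3$ and $\theta_5=1/2$.

**Theorem 1.** *Let $t\in\{3,5\}$ and $\lambda\le5$.*

*(a) $\Pr[Y=1]\le\max\{\theta_t,p_1\}+O(\Delta)$.*

*(b) If $p_1\ge\theta_t$ and $p_2\le3/4$, then $\Pr[Y=1]\le p_1-(p_1-\theta_t)\ell/3+O(\Delta)$.*

The proof bounds indicators by polynomials. This method, and squared kernel polynomials such as $Q_{J,d}$ below, come from the classical moment problem; see Peled et al. (2011) and Benjamini et al. (2012).

**Proof.** Let $\mathbf E_\otimes$ denote expectation for independent variables with the same means. Every polynomial $q$ that we use has degree at most $t$, and the coefficients of its multilinear form are $O(1)$. Hence $\mathbf E[q]=\mathbf E_\otimes[q]+O(\Delta)$.

Let $J$ be a set of indices with $p_i\le3/4$, and let $d\in\{1,2\}$. For $i\in J$ put $o_i=p_i/(1-p_i)$ and $z_i=(p_i-y_i)/(1-p_i)$. Define

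$$Z_d(J)=\sum_{T\subseteq J,\ |T|\le d}o^T,\qquad Q_{J,d}=\Big(\frac1{Z_d(J)}\sum_{T\subseteq J,\ |T|\le d}z^T\Big)^2,\qquad R_{J,d}=\sum_{i\in J}y_i\,Q_{J\setminus\{i\},d}.$$

Inside the square, the coefficient of $y^U$ has absolute value

$$\frac{Z_{d-|U|}(J\setminus U)}{Z_d(J)\prod_{i\in U}(1-p_i)}\le16.$$

So $Q_{J,d}$ and $R_{J,d}$ have bounded coefficients, and their degrees are at most $2d$ and $2d+1$.

Both polynomials are nonnegative. Since $z_i=o_i$ when $y_i=0$, we have $Q_{J,d}=1$ when no variable in $J$ equals 1, and $R_{J,d}=1$ when exactly one does. From $\mathbf E_\otimes[z_i]=0$ and $\mathbf E_\otimes[z_i^2]=o_i$ we obtain

$$\mathbf E_\otimes[Q_{J,d}]=\frac1{Z_d(J)},\qquad \mathbf E_\otimes[y_iQ_{J\setminus\{i\},d}]=\frac{p_i}{Z_d(J\setminus\{i\})}\le\frac{o_i}{Z_d(J)}. \tag{2}$$

The inequality follows from $(1+o_i)Z_d(J\setminus\{i\})\ge Z_d(J)$. In both parts we write $\mu=\sum_{i\ge2}o_i$.

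*Part (a).* We may assume $p_1\le\theta_t$. Otherwise, multiply each $y_i$ by an independent 0-1 variable of mean $\theta_t/p_1$. This does not increase $\lambda$ or $\Delta$, and it retains at least a fraction $\theta_t/p_1\ge 1/2$ of $\Pr[Y=1]$. The bound for the new variables therefore implies the bound for the old ones.

Suppose $t=5$. Then all $o_i\le1$. Let $\sigma_1=\sum_i o_i$ and $\sigma_2=\sum_{i<j}o_io_j$. Bonferroni's inequality gives $1-\sigma_1+\sigma_2\ge\prod_i(1-o_i)\ge0$. By (2),

$$\mathbf E_\otimes[R_{[r],2}]\le\frac{\sigma_1}{1+\sigma_1+\sigma_2}\le\frac12 .$$

Suppose $t=3$. In each of three cases we give a polynomial $q\ge\mathbb 1[Y=1]$ with $\mathbf E_\otimes[q]\le2/3$.

*Case $2\le\lambda\le5$.* Take $q=(Y-4)^2/9$. Then $\mathbf E_\otimes[q]\le(\lambda+(\lambda-4)^2)/9$. This is convex in $\lambda$ and equals $2/3$ at both endpoints.

*Case $16/9\le\lambda\le2$.* Take $q=Y(Y-3)(Y-4)/6=Y-\frac43\binom Y2+\binom Y3$. Then

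$$\mathbf E_\otimes[q]=\Big(\lambda-\frac23\lambda^2+\frac16\lambda^3\Big)+\sum_ip_i^2\Big(\frac23-\frac\lambda2+\frac{p_i}3\Big).$$

The sum is nonpositive because $p_i\le2/3$. The first term is increasing in $\lambda$ and equals $2/3$ at $\lambda=2$.

*Case $\lambda\le16/9$.* Take $q=R_{[r],1}$. Every $Z_1([r]\setminus\{i\})$ is at least $1+\mu$, so $\mathbf E_\otimes[q]\le\lambda/(1+\mu)$. This suffices if $\mu\ge5/3$.

If $\mu<5/3$, put $a=1-p_1\ge1/3$. Using the equality in (2) for $i=1$ and the inequality for $i\ge2$ gives

$$\mathbf E_\otimes[q]\le\frac{1-a}{1+\mu}+\frac{a\mu}{1+a\mu}.$$

The right side is at most $2/3$ exactly when

$$3(1+\mu)-(4-3a+\mu)(1+a\mu)\ge0 .$$

This expression is concave in $\mu$. At $\mu=0$ it equals $3a-1\ge0$. At $\mu=5/3$ it equals $5a^2-\frac{58}9a+\frac73$, which is positive because its discriminant is negative. This proves (a).

*Part (b).* Let $J=\{2,\dots,r\}$ and $Y'=Y-y_1$. Then

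$$p_1-\Pr[Y=1]=\Pr[y_1=1,\,Y'\ge1]-\Pr[y_1=0,\,Y'=1].$$

The first probability on the right is at least

$$\mathbf E[y_1(1-Q_{J,1})]\ge p_1\frac{\mu}{1+\mu}-O(\Delta).$$

If $t=5$, the second is at most

$$\mathbf E[(1-y_1)R_{J,1}]\le(1-p_1)\frac\mu{1+\mu}+O(\Delta).$$

If $t=3$, the second is at most both $1-p_1$ and $\mathbf E[(1-y_1)Y']$. Since $\ell\le\mu$, it is at most

$$(1-p_1)\min\{1,\mu\}+\Delta\le2(1-p_1)\frac\mu{1+\mu}+\Delta.$$

In both cases,

$$p_1-\Pr[Y=1]\ge\frac{p_1-\theta_t}{1-\theta_t}\cdot\frac\mu{1+\mu}-O(\Delta).$$

The claim follows from $1-\theta_t\le1/2$ and $\mu/(1+\mu)\ge\ell/(1+\ell)\ge\ell/6$. ■

**Corollary 1.** *If $t\in\{3,5\}$ and the $y_i$ are $t$-wise independent, then $\Pr[Y=1]\le\max\{\theta_t,p_1\}$.*

**Proof.** If $\lambda\le5$, apply Theorem 1(a). Otherwise Chebyshev's inequality gives $\Pr[Y=1]\le\lambda/(\lambda-1)^2<1/2$. ■

Two independent fair coins attain $1/2$. Section 2.4 gives variables with arbitrarily small means that approach $2/3$ under 4-wise independence, and approach 1 under pairwise independence.

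### 2.3. Upper bound on the sample size in polynomial time

The algorithm starts from single genes and repeatedly merges sets whose functions $h_C$ are visibly dependent. Theorem 1 will show that this process cannot stop while a pathway is still divided among several sets.

A *family* $T$ is a nonempty collection of at most $t$ disjoint nonempty sets of genes. Define

$$b(T)=\sum_{C\in T}|C|,\qquad \pi(T)=\Pr[h_C=1\text{ for all }C\in T],$$

and let $\hat\pi(T)$ be the frequency of this event in the data.

Put $\gamma=1$ if $t=2$, and $\gamma=f-\theta_t$ otherwise. Let $\eta=c_0\gamma$, where $c_0\le1/12$ is a sufficiently small absolute constant. Let $\tau>0$ be a parameter.

**Definition 2.** *A family $T$ of at least two sets is linked if, for every division of $T$ into two nonempty families $U$ and $V$,*

$$|\hat\pi(T)-\hat\pi(U)\hat\pi(V)|>4\eta\,\hat\pi(T)+4\tau\,b(T).$$

> **Algorithm 1:** MergeLinkedSets
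>
> **Data:** $m$ samples; parameters $k,f,f^*$
>
> **Result:** a partition $\Pi$ of $\mathcal G$
>
> 1. Set $\tau\leftarrow\eta f^*/k^{t-1}$ and $\Pi\leftarrow\{\{g\}:g\in\mathcal G\}$.
> 2. While some family $T\subseteq\Pi$ is linked, replace its members by their union.
> 3. Return $\Pi$.

The sets that are tested depend on the data, so we need estimates that hold for all families at once.

**Lemma 1.** *Let $0<\delta<1$ and $m\ge3\ln(4tn/\delta)/(\eta\tau)$. With probability at least $1-\delta$, every family $T$ satisfies*

$$|\hat\pi(T)-\pi(T)|\le\eta\,\pi(T)+\tau\,b(T). \tag{3}$$

**Proof.** Let $a$ be the right side of (3). Since $\pi(T)\le a/\eta$, Bernstein's inequality bounds the failure probability for $T$ by

$$2\exp\Big(-\frac{ma^2}{2\pi(T)+2a/3}\Big)\le2e^{-m\eta a/3}\le2\Big(\frac{\delta}{4tn}\Big)^{b(T)}.$$

At most $(tn)^b$ families have $b(T)=b$, and $\sum_{b\ge1}2(\delta/4)^b\le\delta$. ■

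Suppose that (3) holds and that $T$ is divided into $U$ and $V$. Since all frequencies lie in $[0,1]$,

$$|\hat\pi(U)\hat\pi(V)-\pi(U)\pi(V)|\le\eta(2+\eta)\,\pi(U)\pi(V)+(1+\eta)\,\tau\,b(T). \tag{4}$$

**Lemma 2.** *Assume (3). If some division of $T$ has $\pi(T)=\pi(U)\pi(V)$, then $T$ is not linked.*

**Proof.** By (3) and (4),

$$|\hat\pi(T)-\hat\pi(U)\hat\pi(V)|\le\eta(3+\eta)\pi(T)+(2+\eta)\tau b(T).$$

Also $\pi(T)\le(\hat\pi(T)+\tau b(T))/(1-\eta)$. As $\eta\le1/12$, the right side is at most $4\eta\hat\pi(T)+4\tau b(T)$. ■

**Lemma 3.** *Assume (3). Let $C_1,\dots,C_r$, with $r\ge2$, be a partition of an $(f,f^*)$-pathway $\mathcal P$ such that*

$$\tau\,|\mathcal P|\,r^{t-1}\le3\eta f^*\big(|\mathcal P|-\max_i|C_i|\big). \tag{5}$$

*Then some family $T\subseteq\{C_1,\dots,C_r\}$ is linked.*

**Proof.** Suppose that none is linked. Put $y_i=h_{C_i}$, number the sets so that the means decrease, and use the notation of section 2.2. We identify families with sets of indices, so that $\pi(T)=\mathbf E[y^T]$.

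If exactly one gene of $\mathcal P$ is mutated, then $Y=1$. Conditions 2 and 3 of Definition 1 therefore give

$$\Pr[Y=1]\ge F(\mathcal P)\ge\max\{f,p_1\}. \tag{6}$$

*Step 1: the moments nearly factor.* Each family $T$ of at least two sets has a division $U,V$ that violates the inequality of Definition 2. By (3) and (4),

$$|\pi(T)-\pi(U)\pi(V)|\le6\eta\pi(T)+3\eta\pi(U)\pi(V)+8\tau b(T).$$

Since $6\eta\le1/2$, this implies

$$|\pi(T)-\pi(U)\pi(V)|\le18\eta\pi(U)\pi(V)+16\tau b(T).$$

By induction on $|T|\le5$,

$$|\mathbf E[y^T]-p^T|=O\big(\eta\,p^T+\tau\,b(T)\big). \tag{7}$$

*Step 2: the total error is $O(\eta\ell)$.* We have $p_i\ge f^*|C_i|$ and $f^*|\mathcal P|\le1$. So the right side of (5) is at most $3\eta\min\{1,\ell\}$. Each $C_i$ belongs to at most $r^{t-1}$ families, and hence

$$\sum_T\tau\,b(T)\le\tau|\mathcal P|r^{t-1}\le3\eta\min\{1,\ell\}. \tag{8}$$

By (7) and (8), $\mathbf{Var}[Y]\le\lambda+O(\eta)(\lambda^2+1)$. If $\lambda>5$, Chebyshev's inequality gives $\Pr[Y=1]\le5/16+O(\eta)<1/2$, contrary to (6). Thus $\lambda\le5$.

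Every set of at least two indices contains an index other than 1, so $\sum_{|T|\ge2}p^T\le\ell e^\lambda$. Together with (7) and (8), this gives

$$\Delta=O(\eta\ell),\qquad\text{where } 0<\ell\le5. \tag{9}$$

*Step 3: contradiction.* If $t=2$, then $Y=1$ always, and

$$\Delta=\sum_{i<j}p_ip_j=\frac{1-\sum_ip_i^2}2\ge\frac{1-p_1}2=\frac\ell2.$$

This contradicts (9) when $c_0$ is small.

Now let $t\in\{3,5\}$. We have $p_2\le3/4$, since otherwise $\Pr[Y\ge2]\ge9/16-\Delta>1/2$. By (6), (9), and Theorem 1(a),

$$\theta_t+\gamma\le\max\{\theta_t,p_1\}+O(\eta).$$

For small $c_0$ this forces $p_1\ge\theta_t+\gamma/2$. Theorem 1(b) then gives

$$\Pr[Y=1]\le p_1-\gamma\ell/6+O(\eta\ell)<p_1,$$

which contradicts (6). ■

**Theorem 2.** *There is an absolute constant $c_1$ with the following property. If*

$$m\ge c_1\,\frac{k^{t-1}}{\gamma^2f^*}\,\ln\frac{2n}\delta,$$

*then with probability at least $1-\delta$, every $(f,f^*)$-pathway with at most $k$ genes is a member of the partition returned by Algorithm 1. The running time is $O(mn^t)$. In the model of Vandin et al. (2016), every passenger is returned as a singleton.*

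**Proof.** By Lemma 1 we may assume (3).

Let $B$ be any set of genes that is independent of its complement. We claim that every member of $\Pi$ always lies inside $B$ or outside $B$. This holds initially. If a family $T\subseteq\Pi$ has members on both sides, let $U$ consist of those inside $B$ and $V$ of those outside. Then $\pi(T)=\pi(U)\pi(V)$, and $T$ is not linked by Lemma 2. The claim follows. In particular, independent passengers remain singletons.

Thus a pathway $\mathcal P$ with $|\mathcal P|\le k$ is a union of members $C_1,\dots,C_r$ of the final partition. If $r\ge2$, then since $r\le k$,

$$\tau|\mathcal P|r^{t-1}\le\eta f^*r\le2\eta f^*(r-1)\le 2\eta f^*\big(|\mathcal P|-\max_i|C_i|\big).$$

Lemma 3 gives a linked family, so the algorithm could not have stopped. Hence $r=1$.

Fewer than $2n$ sets ever belong to $\Pi$. The values of each $h_C$ on the data take time $O(mn)$ to compute. Each of the $O(n^t)$ families is tested at most once, in time $O(m)$. ■

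The same lemmas show how additional time reduces the number of samples needed to decide whether a pathway is present.

**Theorem 3.** *Let $1\le s<k$ be an integer. With*

$$m=O\Big(\frac{(k/s)^{t-1}}{\gamma^2f^*}\ln\frac{2n}\delta\Big)$$

*samples and time $m\,n^{O(s)}$, one can distinguish distributions that have an $(f,f^*)$-pathway of $k$ genes from distributions in which all genes are independent, with error probability at most $\delta$.*

**Proof.** Put $r=\lceil k/s\rceil$ and $\tau=\eta f^*/r^{t-1}$. Report a pathway if some family of sets of size at most $s$ is linked. By Lemma 1 we may assume (3).

If all genes are independent, no family is linked, by Lemma 2. If there is a pathway, divide it into $r$ sets whose sizes differ by at most one. The largest has size $\lceil k/r\rceil\le\min\{s,2k/3\}$. So (5) holds, and Lemma 3 gives a linked family. ■

### 2.4. Lower bounds on the sample size of efficient algorithms

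Fix $f\in(1/2,1]$ with $f\ne2/3$, and let $t=t(f)$. In this section constants may depend on $f$, and $k$ is larger than a constant depending on $f$.

We hide a pathway by matching the low moments of independent genes, a strategy used for Gaussian problems by Diakonikolas et al. (2017).

**Lemma 4.** *There are a constant $M$, a number $p\in\{1/k,2/k\}$, and a distribution $\nu$ on $\{0,\dots,M\}$ such that $\nu(1)\ge\max\{f,5/8\}$, $\nu(2)=0$, and the first $t-1$ moments of $\nu$ are those of $\mathrm{Bin}(k,p)$.*

**Proof.** Write $(w)_j=w(w-1)\cdots(w-j+1)$. The $j$th factorial moment of $\mathrm{Bin}(k,p)$ is $(k)_j\,p^j$.

For $t=2$, take $p=1/k$ and $\nu(1)=1$.

For $t=3$, take $p=1/k$ and $M\ge 4$ with $1-1/(M-1)\ge f$. Set

$$\nu(M)=\frac{1-1/k}{M(M-1)},\qquad\nu(1)=1-M\nu(M),\qquad\nu(0)=(M-1)\nu(M).$$

The first two factorial moments are $1$ and $1-1/k$, as required.

For $t=5$, take $p=2/k$. The distribution with mass $2/3$ at 1 and $1/3$ at 4 has factorial moments $2,4,8,8$. On the points $\{0,1,3,4,M\}$, consider the divided difference weights $\omega(w)=\prod_{w'\ne w}(w-w')^{-1}$. For a polynomial $q$ of degree at most 4, the sum $\sum_w\omega(w)q(w)$ is the coefficient of $w^4$ in $q$. Adding $8\omega$ therefore keeps the total mass equal to 1 and changes the factorial moments to $2,4,8,16$. The resulting masses are:

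| $w$ | $0$ | $1$ | $3$ | $4$ | $M$ |
|---|---|---|---|---|---|
| mass | $\frac2{3M}$ | $\frac23-\frac4{3(M-1)}$ | $\frac4{3(M-3)}$ | $\frac13-\frac2{3(M-4)}$ | $\frac8{M(M-1)(M-3)(M-4)}$ |

Since $f<2/3$, we can fix $M$ so that all five masses are positive and the mass at 1 exceeds $\max\{f,5/8\}$.

Masses on five fixed points are determined linearly by their factorial moments of orders 0 to 4. As $(k)_j(2/k)^j\to2^j$, the masses that match $\mathrm{Bin}(k,2/k)$ converge to those in the table. For large $k$ they satisfy the same strict inequalities. ■

Let $\mathcal D_0$ mutate every gene independently with probability $p$. For a set $\mathcal P$ of $k$ genes, define $\mathcal D_{\mathcal P}$ as follows. Draw $W\sim\nu$, and mutate a uniformly random set of $W$ genes of $\mathcal P$. Mutate each gene outside $\mathcal P$ independently with probability $p$.

**Theorem 4.** *Under $\mathcal D_{\mathcal P}$:*

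*(a) $\mathcal P$ is an $(f,1/(2k))$-pathway that satisfies (1);*

*(b) any $t-1$ genes have the same joint distribution as under $\mathcal D_0$;*

*(c) exhaustive search identifies $\mathcal P$ from $O(k\log n)$ samples with probability at least $1-1/n$.*

**Proof.** (a) Conditions 1 and 2 hold, with $f_g=\nu(1)/k$. It remains to prove (1), which is clear for $A=\emptyset$. Let $A\subset\mathcal P$ have size $k-j$, where $1\le j<k$. Given $W=w\ge 1$, exactly one gene of $A$ is mutated with probability

$$H_w=\frac{w\,(k-j)\,(j)_{w-1}}{(k)_w}.$$

For $w\ge3$, either $H_w=0$ or

$$H_w=H_{w-1}\cdot\frac w{w-1}\cdot\frac{j-w+2}{k-w+1}\le\frac32\cdot\frac{j-1}{k-2}.$$

Since $\nu(2)=0$ and $\nu(1)\ge5/8$, for $k\ge20$ we obtain

$$F(A)\le\nu(1)\Big(1-\frac jk\Big)+\frac9{16}\cdot\frac{j-1}{k-2}\le\nu(1)\Big(1-\frac1k\Big).$$

This is (1).

(b) Any $j\le t-1$ genes of $\mathcal P$ are all mutated with probability $\mathbf E[(W)_j]/(k)_j=p^j$. These probabilities determine the joint distribution, and the remaining genes are independent by construction.

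(c) Return a set of $k$ genes that has exactly two mutations in none of the samples. The set $\mathcal P$ qualifies. Consider another $k$-set $C$, with $|C\setminus\mathcal P|=j\ge1$.

- If $j\le k/2$, then $C$ has exactly two mutations when $W=1$, the mutated gene of $\mathcal P$ lies in $C$, and $C\setminus\mathcal P$ has one mutation.
- If $j>k/2$, then $C$ has exactly two mutations when $W=1$, the mutated gene of $\mathcal P$ lies outside $C$, and $C\setminus\mathcal P$ has two mutations.

In each case the event has probability at least $cj/k$, for a constant $c>0$. So the failure probability is at most $\sum_{j\ge1}(kn)^je^{-cmj/k}$, which is at most $1/n$ for a suitable $m=O(k\log n)$. ■

Let $L_{\mathcal P}$ be the density of $\mathcal D_{\mathcal P}$ with respect to $\mathcal D_0$. A subscript 0 on an expectation or variance refers to $\mathcal D_0$. Put

$$K(\mathcal P,\mathcal P')=\mathbf E_0[(L_{\mathcal P}-1)(L_{\mathcal P'}-1)],\qquad u=|\mathcal P\cap\mathcal P'|,\qquad\rho=k^2/n.$$

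**Lemma 5.** *There is a constant $\chi$ such that $0\le K(\mathcal P,\mathcal P')\le\chi\,(u/k)^t\,\mathbb 1[u\ge t]$. For fixed $\mathcal P$ and uniformly random $\mathcal P'$, we have $\Pr[u=i]\le\rho^i/i!$.*

**Proof.** The probabilities that $\mathrm{Bin}(k,p)$ assigns to $0,\dots,M$ are bounded below by a positive constant. Hence $\mathbf E_0[L_{\mathcal P}^2]\le\chi$ for a constant $\chi$.

Expand $L_{\mathcal P}$ in the orthonormal basis $\phi_U=\prod_{g\in U}(x_g-p)/\sqrt{p(1-p)}$. By symmetry, $L_{\mathcal P}=\sum_{U\subseteq\mathcal P}a_{|U|}\phi_U$, with $a_0=1$ and $\sum_j\binom kja_j^2\le\chi$. By Theorem 4(b), $a_j=0$ for $1\le j<t$. Therefore

$$K(\mathcal P,\mathcal P')=\sum_{j\ge t}\binom uja_j^2 .$$

The first claim follows from $\binom uj\le(u/k)^j\binom kj$. The second follows from $\Pr[u\ge i]\le\binom ki(k/n)^i$. ■

A *statistical query algorithm* sees the data only through averages. It adaptively submits functions $\psi:\{0,1\}^{\mathcal G}\to[0,1]$ to the oracle $\mathrm{VSTAT}(m)$. If $v=\mathbf E_{\mathcal D}[\psi]$, the oracle may return any number within

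$$\max\big\{1/m,\ \sqrt{v(1-v)/m}\big\}$$

of $v$. This is the accuracy that $m$ samples provide. The oracle, and the averaging argument in the next proof, are due to Feldman et al. (2017).

**Theorem 5.** *Let $n\ge k^2$. Suppose that an algorithm makes at most $N$ queries to $\mathrm{VSTAT}(m)$ and, for every $\mathcal P$ and every valid oracle for $\mathcal D_{\mathcal P}$, returns $\mathcal P$ with probability at least $1/2$.*

*(a) For every integer $s\ge1$, if $m\le(k/s)^t/(4\chi)$, then $N=\Omega\big((n/k^2)^{s+1}\big)$.*

*(b) For every $m$, we have $Nm=\Omega\big((n/k)^t\big)$.*

**Proof.** Say that a query $\psi$ *exposes* $\mathcal P$ if $v_0=\mathbf E_0[\psi]$ is not a valid answer under $\mathcal D_{\mathcal P}$. Let $\mathcal H$ be the collection of $k$-sets that $\psi$ exposes. Suppose that it contains a fraction $\beta>0$ of all $k$-sets.

For $\mathcal P\in\mathcal H$, let $v=\mathbf E_{\mathcal D_{\mathcal P}}[\psi]$ and $d=|v-v_0|$. Then $d>1/m$ and $md^2>v(1-v)$, so

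$$\mathbf{Var}_0[\psi]\le v_0(1-v_0)\le v(1-v)+d<2md^2.$$

Also $d=|\mathbf E_0[(L_{\mathcal P}-1)(\psi-v_0)]|$. Average this identity over $\mathcal H$, with signs, and apply the Cauchy–Schwarz inequality. Since $K\ge0$, we obtain

$$\frac1{2m}\le\frac1{|\mathcal H|^2}\sum_{\mathcal P,\mathcal P'\in\mathcal H}K(\mathcal P,\mathcal P'). \tag{10}$$

As $\sum_{i\ge1}i^5/i!<150$ and $\rho\le1$, Lemma 5 gives $\mathbf E[u^t\,\mathbb 1[u\ge j]]\le150\rho^j$ for uniformly random $\mathcal P'$.

Separating the pairs with $u\le s$ bounds the right side of (10) by

$$\chi(s/k)^t+150\,\chi\,k^{-t}\rho^{s+1}/\beta .$$

Under the hypothesis of (a), it follows that $\beta\le150\rho^{s+1}$.

Since $K=0$ for $u<t$, the right side of (10) is also at most $150\chi k^{-t}\rho^t/\beta$. Hence $\beta\le300\chi m(k/n)^t$ for every $m$.

Finally, let $\mathcal P$ be uniformly random, and let the oracle answer $\mathbf E_0[\psi]$ whenever this is valid. Fix the random choices of the algorithm. The run in which every answer is $\mathbf E_0[\psi]$ has fixed queries and a fixed output. The actual run is the same unless one of these queries exposes $\mathcal P$. So the success probability is at most $N\beta_{\max}+1/\binom nk$, where $\beta_{\max}$ is the largest fraction that one query exposes. The two bounds on $\beta$ give (a) and (b). ■

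The second model consists of tests that are polynomials in the entries of the $m\times n$ mutation matrix. Degree $O(s\log n)$ is the customary proxy for running time $n^{O(s)}$ (Kunisky et al., 2019). The proof uses the decomposition by samples, as in Brennan et al. (2021).

**Theorem 6.** *There is a constant $c>0$ with the following property. Let $n\ge k^3$, $s\ge1$, and $m\le c\,k^t\ln n/s^{t-1}$. Let $\mathbf E_1$ denote expectation for $m$ samples from $\mathcal D_{\mathcal P}$, with $\mathcal P$ uniformly random. Then every polynomial $\psi$ of degree at most $s\ln n$ satisfies*

$$(\mathbf E_1[\psi]-\mathbf E_0[\psi])^2\le2n^{-1/6}\,\mathbf{Var}_0[\psi].$$

**Proof.** The likelihood ratio of the samples $x^{(1)},\dots,x^{(m)}$ is $\sum_{I\subseteq[m]}L_I$, where

$$L_I=\mathbf E_{\mathcal P}\Big[\prod_{a\in I}\big(L_{\mathcal P}(x^{(a)})-1\big)\Big].$$

The $L_I$ are orthogonal under $\mathcal D_0$, and $\mathbf E_0[L_I^2]=\mathbf E[K(\mathcal P,\mathcal P')^{|I|}]$ for independent uniform $\mathcal P,\mathcal P'$. Every monomial of $\psi$ involves at most $s\ln n$ samples, so it is orthogonal to $L_I$ when $|I|>s\ln n$. By the Cauchy–Schwarz inequality, it suffices to prove

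$$\sum_{1\le d\le s\ln n}\binom md\,\mathbf E[K^d]\le2n^{-1/6}.$$

Since $\rho\le n^{-1/3}$, Lemma 5 gives, for every $j\ge1$,

$$\mathbf E[u^j]\le\max_{i>0}\big(i^jn^{-i/6}\big)\sum_{i\ge1}\frac{n^{-i/6}}{i!}\le2n^{-1/6}\Big(\frac{6j}{e\ln n}\Big)^j.$$

With $\binom md\le(em/d)^d$, the term of index $d$ is therefore at most

$$2n^{-1/6}\left[\frac{em\chi}{d\,k^t}\Big(\frac{6td}{e\ln n}\Big)^t\right]^d .$$

For $d\le s\ln n$, the bracket is $O\big(ms^{t-1}/(k^t\ln n)\big)$. It is at most $1/2$ when $c$ is small, and summing over $d$ completes the proof. ■

## 3. RESULTS

We now combine the bounds for pathways whose genes have comparable frequencies.

**Corollary 2.** *Fix $f\in(1/2,1]$ with $f\ne2/3$, and let $t=t(f)$. Let $k$ be large and $n\ge k^3$. Consider $(f,1/(2k))$-pathways of $k$ genes with independent passengers.*

1. *The pathway can be identified with high probability, in polynomial time, from $O(k^t\log n)$ samples.*
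2. *For every fixed $a>t$, the least $m$ for which $n^a$ queries to $\mathrm{VSTAT}(m)$ identify the pathway is $\Theta(k^t)$. For fixed $\varepsilon>0$ and $m\le k^{t-\varepsilon}$, the number of queries required is $n^{\Omega(k^{\varepsilon/t})}$.*
3. *For $1\le s<k$, the presence of a pathway can be decided in time $n^{O(s)}$ from $O(k^t\log n/s^{t-1})$ samples. With a sufficiently small constant fraction of that many samples, no polynomial of degree $s\ln n$ separates the two hypotheses, in the sense of Theorem 6.*

**Proof.** Part 1 is Theorem 2. Part 3 follows from Theorems 3, 4, and 6. The lower bounds in part 2 follow from Theorems 4 and 5(a), since $n/k^2\ge n^{1/3}$.

For the upper bound in part 2, note that Algorithm 1 uses only $O(n^t)$ estimates $\hat\pi(T)$. An answer of $\mathrm{VSTAT}(m)$, clipped to $[0,1]$, has error at most

$$\sqrt{\pi(T)/m}+1/m\le\eta\,\pi(T)+1/(\eta m).$$

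Thus (3) holds for every queried family once $m\ge1/(\eta\tau)=O(k^t)$. ■

A small example shows why covariances do not suffice. Let three genes take the patterns 100, 010, 001, and 111 with equal probability. They form a $(3/4,1/4)$-pathway, yet they are pairwise independent. Theorem 4 shows that the same can happen with exclusivity arbitrarily close to 1. For any $f<2/3$, even the exact joint distributions of all sets of four genes may carry no information about the pathway.

## 4. CONCLUSION

Mutual exclusivity in a constant fraction of patients greater than one half is enough to identify a pathway in polynomial time, with no model for the violations of exclusivity. The sample size depends on the level of exclusivity through the exponents 2, 3, and 5. The statistical query and low-degree bounds show that these exponents cannot be improved in either model, although a sample size nearly linear in $k$ solves the same instances when time is unlimited.

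Several questions remain. At the single point $f=2/3$, our bounds place the exponent between 3 and 5. The dependence on $f^*$ is not shown to be optimal when $f^*\ll1/k$. We have not derived the lower bounds by reduction from a problem such as planted clique. Finally, our algorithm requires a pathway to be independent of the other genes, so overlapping and interacting pathways are still open.
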